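\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\MSD}{MSD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Limits on Sampling Rough Energy Landscapes\\ with Smoothed Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a Metropolis--Hastings chain can sample a locally periodic landscape $V(x,x/\eps)$, as $\eps\to0$, when its proposal has a density that does not resolve the scale $\eps$. In every dimension $n$ we find the largest possible spectral gap exactly. It is attained by independence sampling from the lower envelope of the landscape. For separable landscapes with a polynomial trap and smooth, nondegenerate roughness, we find the largest possible mean squared displacement up to a factor independent of $n$. It is attained by averaging the roughness at twice the physical temperature. These results disprove, under both criteria, a conjecture of Plech\'a\v{c} and Simpson that the homogenized landscape is the best smoothing: when the amplitude of the roughness varies in space, that choice can lose a factor exponential in $n$. In the same separable class, Random Walk Metropolis has at least $1-o(1)$ times the spectral gap of the homogenized independence sampler as $n\to\infty$. If the roughness is purely periodic, its gap is therefore asymptotically optimal among all the proposals considered.
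\end{abstract}

\noindent\textbf{Keywords.} Markov chain Monte Carlo, rough energy landscapes, homogenization, spectral gap, mean squared displacement

\noindent\textbf{AMS subject classifications.} 65C05, 65C40, 60J22

\section{Introduction}

This paper concerns Markov chain Monte Carlo for the Boltzmann density
\begin{equation}\label{e:mu}
\mu_\eps(x)\propto e^{-V(x,x/\eps)},\qquad V(x,\theta)=V_0(x)+V_1(x,\theta),\qquad x\in\R^n,\ \theta\in\T^n=\R^n/\Z^n .
\end{equation}
The potential $V_0$ is confining, the roughness $V_1$ is bounded, and the inverse temperature is absorbed into $V$. We call the roughness \emph{purely periodic} if $V_1$ does not depend on $x$.

Plech\'a\v{c} and Simpson \cite{PS} showed that the Metropolis Adjusted Langevin Algorithm (MALA) can stall as $\eps\to0$. They also showed that an $\eps$-independent proposal retains its spectral gap for $e^{-V_0}$, up to a factor $e^{\pm3\osc V_1}$. This led them to two samplers driven by a smoothed landscape $U$:
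\begin{align}
\text{Modified MALA:}\quad & X^{\rm p}=X-\tfrac{\sigma^2}{2}\nabla U(X)+\sigma\xi,\qquad \xi\sim N(0,I),\label{e:mmala}\\
\text{Independence sampler:}\quad & X^{\rm p}\sim e^{-U(x)}dx .\label{e:is}
\end{align}
Random Walk Metropolis (RWM) is \eqref{e:mmala} with $U=0$. In their experiments, which have purely periodic roughness, smoothing improved on the mean squared displacement of RWM by factors that could exceed $2000$. They conjectured that the best smoothing is the homogenized landscape \cite[Section 5]{PS}.

We ask how much any smoothing can achieve, and which one achieves it. The answers involve the family
\begin{equation}\label{e:Us}
U_s(x)=-\frac1s\log\int_{\T^n}e^{-sV(x,\theta)}d\theta\quad(0<s<\infty),\qquad U_\infty(x)=\min_\theta V(x,\theta).
\end{equation}
Thus $U_s$ is the free energy of the fast variable at $1/s$ times the physical temperature. By the homogenized landscape we mean $U_1$. It is the potential of the homogenized Langevin diffusion \cite{DKPP}, in which the cell problem affects only the diffusion tensor. The conjecture does not fix a criterion of optimality, so we test it against both of those used in \cite{PS}. The spectral gap selects $s=\infty$, and the mean squared displacement selects $s=1/2$.

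\subsection{Earlier work}

Livingstone and Zanella \cite{LZ} quantify the sensitivity of gradient based samplers to a mismatch of scales. Vogrinc and Kendall \cite{VK} find anomalous optimal scalings for targets of low regularity. Both analyze given algorithms, whereas we optimize over the proposal.

The closest results concern pseudo-marginal chains \cite{AR}. A proposal that does not resolve $\eps$ sees $x/\eps$ as a fresh uniform variable, so $e^{-V}$ acts as an unbiased estimate of $e^{-U_1}$. Andrieu and Vihola \cite[Propositions 8 and 10]{AV} bound the gap of such a chain below by the gap of the noiseless chain divided by the largest weight. In our setting, Theorem~\ref{t:rwm} removes the first of these factors for RWM, where it decays with $n$. Optimal scaling for pseudo-marginal RWM is treated in \cite{STRR}, with noise whose law does not depend on the position. Here the noise may depend on the position, and it grows with $n$. Nemeth, Sherlock and Fearnhead \cite{NSF} show that errors in the gradient can reduce the MALA scaling of \cite{RR} to that of RWM. The same reduction occurs in Theorem~\ref{t:msd}, where it can be caused by the \emph{exact} gradient of $U_1$.

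Several of our ingredients are known. Bounding performance by holding probabilities is standard; see \cite{BJ} and, for pseudo-marginal chains, \cite[Theorem 2]{Sh}. The spectral gap of an independence sampler is given in \cite{Liu}. A bound on its acceptance rate by a Hellinger affinity appears, for example, in \cite{IW}. The densities proportional to $e^{-U_s}$ are the power means in Sibson's information radius \cite{Sib}, and the case $s=2$ is the optimal proposal for noisy importance sampling \cite{LMRD}.

\subsection{Setting and measures of performance}

We use one of two sets of hypotheses. The second implies the first.
\begin{enumerate}[(A)]
\item $V_0$ is continuous and bounded below, $\int(1+|x|^4)e^{-V_0}<\infty$, and $V_1$ is bounded and continuous.
\item $V(x,\theta)=\sum_{i=1}^n v(x_i,\theta_i)$ with $v=v_0+v_1$. Here $v_0$ is a nonconstant polynomial of even degree with positive leading coefficient. The function $v_1$ is smooth on $\R\times\T$, it and all its derivatives are bounded, and $\inf_x\osc_\theta v_1(x,\theta)>0$.
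\end{enumerate}
The harmonic and double well examples of \cite{PS} satisfy (B). Under (B) we write $U_s=\sum_iu_s(x_i)$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, then depend only on the one dimensional potentials involved. Estimates containing them are asserted for all large $n$.

Let $\pi\propto e^{-V}$ be normalized on $\R^n\times\T^n$, and set
\begin{equation}\label{e:ps}
p_s(x)=\|\pi(x,\cdot)\|_{L^s(\T^n)}\propto e^{-U_s(x)},\qquad Z_s=\int p_s,\qquad h_s=\Big(\frac{\pi}{p_s}\Big)^s\quad(s<\infty).
\end{equation}
Each $h_s(x,\cdot)$ is a probability density on $\T^n$, bounded above and below uniformly in $x$. We have $Z_{1/2}\le Z_1=1\le Z_\infty$. Under (B) both inequalities are strict, and $Z_s$ is the $n$-th power of its one dimensional value. Two further quantities will appear:
\begin{equation}\label{e:W}
W=\sup_x\frac{p_\infty(x)}{p_1(x)},\qquad M_n=\frac{Z_{1/2}}{\sqrt n}.
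\end{equation}

Limits in $\eps$ rest on the usual averaging principle. If $F$ is measurable in $x$, continuous and periodic in $\theta$, and $\int\sup_\theta|F|\,dx<\infty$, then
\begin{equation}\label{e:avg}
\int F(x,x/\eps)\,dx\to\iint F(x,\theta)\,d\theta\,dx .
\end{equation}
This follows from the Riemann--Lebesgue lemma after replacing $F$ by its Fej\'er means in $\theta$. In particular, $\mu_\eps(x)=\pi(x,x/\eps)/z_\eps$ with $z_\eps\to1$.

A proposal density $q_\eps$ defines a Metropolis chain $\cT_\eps$ with flux and Dirichlet form
\[
j(x,y)=\mu_\eps(x)q_\eps(x,y)\wedge\mu_\eps(y)q_\eps(y,x),\qquad \cE(g)=\tfrac12\iint(g(x)-g(y))^2j(x,y)\,dx\,dy .
\]
The two measures of performance are
\[
\Gap(\cT_\eps)=\inf_g\frac{\cE(g)}{\Var_{\mu_\eps}(g)},\qquad \MSD(\cT_\eps)=\iint|x-y|^2j(x,y)\,dx\,dy .
\]
Any other acceptance rule satisfying detailed balance has a flux no larger than $j$, so our upper bounds apply to it too.

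Let $P_\eps$ replace a function by its averages over the cells $\eps(k+[0,1)^n)$, $k\in\Z^n$. A family of proposal densities is \emph{coarse} if, at fixed $n$,
\begin{equation}\label{e:coarse}
\delta_\eps=\int\mu_\eps(x)\,\|q_\eps(x,\cdot)-P_\eps q_\eps(x,\cdot)\|_{L^1}\,dx\to0\quad\text{as }\eps\to0 .
\end{equation}
Every $\eps$-independent proposal density is coarse, by dominated convergence. So is every proposal $m_\eps(X)+\sigma_\eps\xi$ with $\sigma_\eps/\eps\to\infty$, where $m_\eps$ is arbitrary and may be random, independently of $\xi$. This follows from $\|f-P_\eps f\|_{L^1}\le C(n)\eps\|\nabla f\|_{L^1}$. The second class includes MALA, tamed MALA, and Modified MALA with any $\eps$-dependent landscape, whenever $\sigma_\eps\gg\eps$.

\subsection{Results on optimal smoothing}

Our results are as follows. In (i)--(iii) the limit $\eps\to0$ is taken first.
\begin{enumerate}[(i)]
\item Under (A), no coarse proposal has a spectral gap above $1/Z_\infty$ (Theorem~\ref{t:gapbound}). The independence sampler attains this value exactly when $U=U_\infty$, up to a constant. With $U_1$ its gap is $1/W$ (Theorem~\ref{t:is}).

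\item Under (B), every coarse proposal has $\MSD\lesssim nM_n$ (Theorem~\ref{t:msdbound}), and optimally tuned RWM has $\MSD\asymp M_n$. With $U_{1/2}$, the independence sampler attains the order $nM_n$ and Modified MALA attains $n^{2/3}M_n$. Among separable, smooth, bounded perturbations of $V_0$, no other landscape gives either method an unbounded gain over RWM (Theorem~\ref{t:msd}).

\item The conjecture fails for both samplers and both criteria on
\begin{equation}\label{e:example}
v(x,\theta)=\tfrac12x^2+a(x)(1-\cos2\pi\theta),
\end{equation}
where $a>0$ is any smooth nonconstant function with $a'$ of compact support. Using $U_1$ costs the independence sampler a factor exponential in $n$ under either criterion. It costs Modified MALA an exponential factor in the gap, and a factor of order $n^{2/3}$ in the MSD relative to $U_{1/2}$.

\item Under (B), RWM with $\sigma=1/n$ has gap at least $(1-Cn^{-1/2})/W$ for all $\eps\le n^{-4}$ (Theorem~\ref{t:rwm}). For purely periodic roughness $W=Z_\infty$. In that case, as $\eps\to0$, no coarse proposal improves on the gap of RWM by more than a factor $1+Cn^{-1/2}$.
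\end{enumerate}

Section~\ref{s:bounds} proves the bounds for arbitrary coarse proposals, and Section~\ref{s:opt} identifies the landscapes that attain them. RWM is treated in Section~\ref{s:rwm}. Section~\ref{s:disc} discusses the scope of the results.

\section{Bounds for all coarse proposals}\label{s:bounds}

The main results of this section are the following two bounds.

\begin{thm}\label{t:gapbound}
Assume {\rm(A)}. Every coarse family of proposals satisfies
\[
\limsup_{\eps\to0}\Gap(\cT_\eps)\le 1/Z_\infty .
\]
\end{thm}

\begin{thm}\label{t:msdbound}
Assume {\rm(A)}, and let $m(x)=\iint\pi(x,\theta)\wedge\pi(x,\theta')\,d\theta\,d\theta'$. Every coarse family of proposals satisfies
\begin{equation}\label{e:msdbound}
\limsup_{\eps\to0}\MSD(\cT_\eps)\le\frac1n\int(n+|x|^2)^2m(x)\,dx .
\end{equation}
Under {\rm(B)} the right-hand side is at most $CnM_n$.
\end{thm}

In both theorems the proposal may depend in any way on the fine structure of the landscape at the current point. Only the point where it lands is blurred. We begin with two elementary lemmas.

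\begin{lem}\label{l:hold}
Let $\bar q_\eps(y)=\int\mu_\eps(x)q_\eps(x,y)\,dx$. Then $\Gap(\cT_\eps)\,\mu_\eps\le\bar q_\eps$ almost everywhere.
\end{lem}
\begin{proof}
For a Borel set $A$,
\[
\Gap(\cT_\eps)\,\mu_\eps(A)(1-\mu_\eps(A))\le\cE(1_A)=\int_{A^c}\int_Aj(x,y)\,dy\,dx\le\int_A\bar q_\eps .
\]
Split $A$ into $N$ pieces of equal measure, apply this to each piece, sum, and let $N\to\infty$.
\end{proof}

\begin{lem}\label{l:be}
Let $S$ be a sum of $n$ independent variables with variances at least $c$ and third absolute central moments at most $C$. Then $\E e^{-|S|/2}\lesssim n^{-1/2}$. If also $\E S=0$, then $\E e^{-|S|/2}\asymp n^{-1/2}$.
\end{lem}
\begin{proof}
We have $\Var S\asymp n$. By the Berry--Esseen theorem, the probability of any interval differs from its Gaussian approximation by $O(n^{-1/2})$. Every unit interval thus has probability $O(n^{-1/2})$, and summing gives the upper bound. If $\E S=0$ and $L$ is a large enough constant, the Gaussian mass of $[-L,L]$ exceeds twice the error bound for large $n$. This gives the lower bound.
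\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gapbound}]
Fix $s<\infty$ and a continuous, compactly supported $\chi:\R^n\to[0,1]$. Put $f_\eps(x)=\chi(x)h_s(x,x/\eps)$. Since $h_s$ is locally uniformly continuous and has unit integral in $\theta$, we have $\sup P_\eps f_\eps\le1+o(1)$. By \eqref{e:coarse}, $\|\bar q_\eps-P_\eps\bar q_\eps\|_{L^1}\le\delta_\eps$. Lemma~\ref{l:hold} and the symmetry of $P_\eps$ give
\[
\Gap(\cT_\eps)\int\mu_\eps f_\eps\le\int\bar q_\eps f_\eps\le\int\bar q_\eps\,P_\eps f_\eps+\delta_\eps\sup h_s\le1+o(1).
\]
By \eqref{e:avg}, $\int\mu_\eps f_\eps\to\iint\chi\pi h_s\,d\theta\,dx$. As $s\to\infty$, the density $h_s(x,\cdot)$ concentrates on the maximizers of $\pi(x,\cdot)$, so $\int\pi h_s\,d\theta\to p_\infty(x)$. Letting $s\to\infty$ and then $\chi\uparrow1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:msdbound}]
Fix a radius $L$. By the symmetry of $j$, pairs with $|x|\vee|y|>L$ contribute at most $8\int_{|x|>L}|x|^2\mu_\eps$ to the MSD. This vanishes as $L\to\infty$, uniformly in $\eps$. On the remaining pairs, replacing $q_\eps(x,\cdot)$ by $P_\eps q_\eps(x,\cdot)$ in both terms of $j$ changes the integral by at most $8L^2\delta_\eps$.

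For cells $I,J$ and $x\in I$, let $f_{IJ}(x)$ be $\mu_\eps(x)$ times the value of $P_\eps q_\eps(x,\cdot)$ on $J$. Then $\sum_Jf_{IJ}=\eps^{-n}\mu_\eps$ on $I$. Let $\lambda_{IJ}(t)$ be the volume of $\{x\in I:f_{IJ}(x)>t\}$. The modified flux between the two cells is
\[
\int_I\int_Jf_{IJ}(x)\wedge f_{JI}(y)\,dy\,dx=\int_0^\infty\lambda_{IJ}(t)\lambda_{JI}(t)\,dt .
\]
Set $\rho_I=\sup_I(n+|x|^2)$. By Cauchy--Schwarz, $|x-y|^2\le\rho_I\rho_J/n$ on $I\times J$. Summing over the cells that meet the ball of radius $L$, we bound the modified integral by
\begin{align*}
\frac1n\sum_{I,J}\int_0^\infty\rho_I\lambda_{IJ}\,\rho_J\lambda_{JI}\,dt
&\le\frac1n\sum_{I,J}\rho_I^2\int_0^\infty\lambda_{IJ}^2\,dt
=\frac1n\sum_{I,J}\rho_I^2\int_I\int_If_{IJ}(x)\wedge f_{IJ}(x')\,dx\,dx'\\
&\le\frac1n\sum_I\rho_I^2\,\eps^{-n}\int_I\int_I\mu_\eps(x)\wedge\mu_\eps(x')\,dx\,dx' .
\end{align*}
The last step uses that a sum of minima is at most the minimum of the sums. The proposal no longer appears. By continuity of $\pi$, the final expression is a Riemann sum converging to $n^{-1}\int_{|x|\le L}(n+|x|^2)^2m$. This proves \eqref{e:msdbound}.

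Now assume (B). The identity
\begin{equation}\label{e:min}
f\wedge g=\sqrt{fg}\;e^{-|\log(f/g)|/2}
\end{equation}
gives $m(x)=p_{1/2}(x)\,\E e^{-|S|/2}$. Here $S=\sum_i[v_1(x_i,\Theta_i)-v_1(x_i,\Theta_i')]$, and $\Theta,\Theta'$ are independent with the product density $h_{1/2}(x,\cdot)$. The summands are bounded. Their variances are bounded below, because $v_1(x_i,\cdot)$ is uniformly Lipschitz, its oscillation is at least $c$, and $\Theta_i$ has density at least $c$. Lemma~\ref{l:be} gives $m\lesssim n^{-1/2}p_{1/2}$. Finally, $p_{1/2}/Z_{1/2}$ is a product of copies of one density with a finite fourth moment, so $\int(n+|x|^2)^2p_{1/2}\lesssim n^2Z_{1/2}$.
\end{proof}

\section{Optimal landscapes for the two samplers}\label{s:opt}

\subsection{The spectral gap}

\begin{thm}\label{t:is}
Assume {\rm(A)}, and let $\nu\propto e^{-U}$ be a probability density with $U$ continuous. The independence sampler satisfies
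\[
\lim_{\eps\to0}\Gap(\cT_\eps)=\inf_x\frac{\nu(x)}{p_\infty(x)} .
\]
The limit equals $1/Z_\infty$ if and only if $U-U_\infty$ is constant. For $U=U_1$ it equals $1/W$.
\end{thm}
\begin{proof}
Let $\gamma_\eps=\inf\nu/\mu_\eps$. Then $j(x,y)\ge\gamma_\eps\mu_\eps(x)\mu_\eps(y)$. With Lemma~\ref{l:hold}, this recovers the known formula $\Gap(\cT_\eps)=\gamma_\eps$. Clearly $\gamma_\eps\ge z_\eps\inf\nu/p_\infty$. Conversely, for each $x$ there are points $x_\eps\to x$ such that $x_\eps/\eps$ maximizes $\pi(x,\cdot)$. Hence $\limsup\gamma_\eps\le\nu(x)/p_\infty(x)$. Finally, the inequality $\nu\ge p_\infty/Z_\infty$ between two continuous probability densities forces equality.
\end{proof}

Note that $W$ is the supremum of $p_\infty/p_1$, while $Z_\infty$ is its mean under $p_1$. Under (B) the loss $W/Z_\infty$ therefore grows exponentially in $n$, unless $u_1-u_\infty$ is constant.

For the example \eqref{e:example}, let $\Lambda(a)=\log\int_0^1e^{a\cos2\pi\theta}d\theta$. Then
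\begin{equation}\label{e:exU}
u_\infty=\tfrac12x^2,\qquad u_1-u_\infty=a-\Lambda(a),\qquad u_{1/2}-u_1=\Lambda(a)-2\Lambda(a/2).
\end{equation}
The function $\Lambda$ is strictly convex and $\Lambda'<1$. Both differences are thus strictly increasing in $a$, and neither is constant in $x$. On this example, tuning the step size does not rescue Modified MALA.

\begin{prop}\label{p:mmala}
For \eqref{e:example} there is a constant $k_*<1$ such that, for every $n$ and every $\sigma>0$, Modified MALA with $U=U_1$ satisfies
\[
\limsup_{\eps\to0}\Gap(\cT_\eps)\le k_*^n/Z_\infty .
\]
With $U=2U_\infty$ and $\sigma=1$, its gap converges to $1/Z_\infty$.
\end{prop}
\begin{proof}
In the second case the proposal is $X^{\rm p}=\xi$, so Theorem~\ref{t:is} applies.

For the first case, let $\phi$ be the standard normal density. Let $g_\sigma$ be the density of $X-\frac{\sigma^2}2u_1'(X)+\sigma\xi$ in dimension one, with $X\sim e^{-u_1}$. At fixed $\sigma$ the functions $\bar q_\eps$ are uniformly Lipschitz. By \eqref{e:avg} they converge pointwise to $\prod_ig_\sigma(y_i)$. Also $p_\infty(y)=Z_\infty\prod_i\phi(y_i)$. By continuity, Lemma~\ref{l:hold} holds at the points $x_\eps$ of the previous proof, and it gives
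\[
\limsup_{\eps\to0}\Gap(\cT_\eps)\le k(\sigma)^n/Z_\infty,\qquad k(\sigma)=\inf g_\sigma/\phi .
\]

Extend the definition to $\sigma\in[0,\infty]$, with $g_0\propto e^{-u_1}$ and $g_\infty=0$. Then $k$ is the infimum of the continuous functions $\sigma\mapsto\int fg_\sigma/\int f\phi$ over nonzero $f\ge0$ in $C_c(\R)$. It is therefore upper semicontinuous and attains its maximum $k_*$. To see that $k_*<1$, it suffices to show that $g_\sigma\ne\phi$ for every finite $\sigma$. For $\sigma=0$ this follows from \eqref{e:exU}. For $\sigma>0$, the boundedness of $u_1-x^2/2$ and of its derivative gives
\[
\log\int e^{ty}g_\sigma(y)\,dy=\frac{t^2}{2}\Big[\Big(1-\frac{\sigma^2}{2}\Big)^2+\sigma^2\Big]+O(1+|t|).
\]
The bracket equals $1+\sigma^4/4$, which differs from $1$.
\end{proof}

\subsection{The mean squared displacement}

Call $U=\sum_iu(x_i)$ \emph{admissible} if $u-v_0$ is smooth and bounded, with all derivatives bounded. Both $V_0$ and every $U_s$ with $s<\infty$ are admissible under (B).

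\begin{thm}\label{t:msd}
Assume {\rm(B)}, and let $U$ be admissible, with $u$ independent of $n$. For each sampler below, the limit $\MSD^*=\lim_{\eps\to0}\MSD(\cT_\eps)$ exists at fixed $n$ and $\sigma$.
\begin{enumerate}[\rm(a)]
\item RWM has $\sup_\sigma\MSD^*\asymp M_n$.
\item If $u-u_{1/2}$ is constant, the independence sampler has $\MSD^*\asymp nM_n$, and Modified MALA has $\sup_\sigma\MSD^*\asymp n^{2/3}M_n$.
\item Otherwise, the independence sampler has $\MSD^*\lesssim e^{-cn}M_n$, and Modified MALA has $\sup_\sigma\MSD^*\asymp M_n$.
\end{enumerate}
\end{thm}

By \eqref{e:exU}, the homogenized landscape of \eqref{e:example} falls under (c). Its independence sampler is then exponentially \emph{worse} than RWM by this criterion. For purely periodic roughness, $V_0$ falls under (b). This is consistent with the gains of about $10$, $18$ and $40$ at $n=10$, $20$ and $50$ reported in \cite[Section 4.1]{PS} for the independence sampler.

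The proof reduces the problem to a smooth one dimensional target, and that target is $e^{-u_{1/2}}$.

\begin{lem}\label{l:reduce}
Assume {\rm(B)}. Consider a proposal $\prod_iq(x_i,y_i)$ with $q$ positive and independent of $\eps$. Let $\nu\propto e^{-u_{1/2}}$ be a probability density on $\R$, put $f(x,y)=\nu(x)q(x,y)$ and $\tilde f(x,y)=f(y,x)$, and define
\[
\alpha=\iint\sqrt{f\tilde f},\qquad b_+=\iint(x-y)^2\sqrt{f\tilde f},\qquad b_-=\iint(x-y)^2(f\wedge\tilde f).
\]
Then $\MSD^*$ exists and $\MSD^*\lesssim nM_n\,b_+\alpha^{n-1}$. If $\alpha\ge\frac12$, then also $\MSD^*\gtrsim nM_n\,b_-\alpha^{n-1}$. The constants do not depend on $q$.
\end{lem}
\begin{proof}
Apply \eqref{e:avg} on $\R^{2n}$. The integrability condition follows from $|x-y|^2\le2|x|^2+2|y|^2$. We obtain
\[
\MSD^*=\int|x-y|^2\Big[\pi(x,\theta)\prod_iq(x_i,y_i)\wedge\pi(y,\theta')\prod_iq(y_i,x_i)\Big]\,d\theta\,d\theta'\,dx\,dy .
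\]
Let $h$ be the one dimensional factor of $h_{1/2}$, so that $\pi=Z_{1/2}\prod_i\nu(x_i)h(x_i,\theta_i)^2$. Take independent copies $(X_i,Y_i,\Theta_i,\Theta_i')$ with density $\alpha^{-1}(f\tilde f)^{1/2}(x,y)\,h(x,\theta)h(y,\theta')$. With $\ell=\log(\tilde f/f)$, the identity \eqref{e:min} gives
\begin{equation}\label{e:tilt}
\MSD^*=nZ_{1/2}\,\alpha^n\,\E\big[(X_1-Y_1)^2e^{-|R_1+\dots+R_n|/2}\big],\qquad R_i=\ell(X_i,Y_i)+2\log\frac{h(Y_i,\Theta_i')}{h(X_i,\Theta_i)} .
\end{equation}
The second term of $R_i$ is bounded. Given all the $X_i$ and $Y_i$, these terms are independent and have variances at least $c$, as in the proof of Theorem~\ref{t:msdbound}. Applying Lemma~\ref{l:be} conditionally proves the upper bound.

Exchanging $(X_i,\Theta_i)$ with $(Y_i,\Theta_i')$ preserves the law and changes the sign of $R_i$. Moreover, $\E e^{|\ell|/2}=\alpha^{-1}\iint f\vee\tilde f\le4$ when $\alpha\ge\frac12$. The $R_i$ are therefore centered, with bounded third moments and variances at least $c$. By the triangle inequality and Lemma~\ref{l:be}, the expectation in \eqref{e:tilt} is at least
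\[
\E\big[(X_1-Y_1)^2e^{-|R_1|/2}\big]\;\E e^{-|R_2+\dots+R_n|/2}\gtrsim\frac{b_-}{\alpha}\,n^{-1/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:msd}]
For the independence sampler with one dimensional density $g\propto e^{-u}$, we have $\alpha=(\int\sqrt{\nu g})^2$ and $0<b_-\le b_+<\infty$. Here $\alpha=1$ if $g=\nu$, and $\alpha<1$ otherwise. Lemma~\ref{l:reduce} gives both claims about this sampler.

Now consider \eqref{e:mmala}, with $u$ admissible or $u=0$. Under $f$ we have $x\sim\nu$ and $y=x-\frac{\sigma^2}2u'(x)+\sigma\xi$, and
\begin{equation}\label{e:ell}
\ell=u_{1/2}(x)-u_{1/2}(y)+\frac{y-x}{2}\big(u'(x)+u'(y)\big)+\frac{\sigma^2}{8}\big(u'(x)^2-u'(y)^2\big).
\end{equation}
Set $k=3$ if $u-u_{1/2}$ is constant, and $k=1$ otherwise. By Taylor's theorem, $|\ell|/\sigma^k$ is bounded for $\sigma\le1$ by a fixed polynomial in $|x|$ and $|\xi|$. As $\sigma\to0$,
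\[
\frac{\ell}{\sigma^k}\to\ell_0=\begin{cases}(u'-u_{1/2}')(x)\,\xi,&k=1,\\[2pt] \frac1{12}u'''(x)\xi^3-\frac14u'(x)u''(x)\xi,&k=3.\end{cases}
\]
In each case $\ell_0$ is odd in $\xi$ and is not identically zero. By symmetry,
\[
1-\alpha=\tfrac12\iint\Big(\sqrt f-\sqrt{\tilde f}\Big)^2=\E_f\big[(1-e^{\ell/2})^2\,1_{\ell<0}\big].
\]
Dominated convergence now gives, as $\sigma\to0$,
\begin{equation}\label{e:small}
\frac{1-\alpha}{\sigma^{2k}}\to\frac18\E\ell_0^2>0,\qquad \frac{b_-}{\sigma^2}=\E_f\Big[\frac{(x-y)^2}{\sigma^2}(1\wedge e^\ell)\Big]\to1 .
\end{equation}
Choosing $\sigma^{2k}=1/n$ in Lemma~\ref{l:reduce} yields $\MSD^*\gtrsim n^{1-1/k}M_n$.

For the upper bound we must control every $\sigma$. If $\sigma\le1$, then $b_+\le\E_f(x-y)^2\le C\sigma^2$. For all $\sigma$ we have $(f\tilde f)^{1/2}\le\sigma^{-1}\sqrt{\nu(x)\nu(y)}$. Hence $\alpha$ is continuous on $(0,\infty)$, and $\alpha+b_+\le C/\sigma$.

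Next, $\alpha<1$ for each $\sigma>0$. Otherwise $\ell\equiv0$. Since $\partial_x\partial_y\ell=\frac12(u''(x)-u''(y))$, the function $u''$ would be constant. Then \eqref{e:ell} would read $\ell=F(x)-F(y)$ with $F=u_{1/2}-u+\sigma^2(u')^2/8$. This $F$ is unbounded, both for admissible $u$ and for $u=0$, which is a contradiction.

Together with \eqref{e:small}, these facts give $\alpha\le\exp(-c(\sigma\wedge1)^{2k})$ and $b_+\le C(\sigma\wedge1)^2$. Therefore $nb_+\alpha^{n-1}\lesssim n^{1-1/k}$ uniformly in $\sigma$, and Lemma~\ref{l:reduce} completes the proof.
\end{proof}

\section{Comparison with Random Walk Metropolis}\label{s:rwm}

RWM uses no smoothed landscape and takes small steps. Its spectral gap nevertheless matches that of the homogenized independence sampler, including the leading constant.

\begin{thm}\label{t:rwm}
Assume {\rm(B)}, and let $\cT^{\rm RWM}_\eps$ be RWM with $\sigma=1/n$. For all large $n$ and all $0<\eps\le n^{-4}$,
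\[
\Gap(\cT_\eps^{\rm RWM})\ge\frac{1-Cn^{-1/2}}{W}.
\]
If the supremum in \eqref{e:W} is attained, then also $\Gap(\cT_\eps^{\rm RWM})\le(1+C/n)/W$.
\end{thm}

For purely periodic roughness $p_\infty/p_1$ is constant, so $W=Z_\infty$. Theorem~\ref{t:gapbound} then has the following consequence.

\begin{cor}\label{c:rwm}
Assume {\rm(B)} with purely periodic roughness. For all large $n$, every coarse family of proposals satisfies
\[
\limsup_{\eps\to0}\frac{\Gap(\cT_\eps)}{\Gap(\cT^{\rm RWM}_\eps)}\le1+Cn^{-1/2}.
\]
\end{cor}

The idea is that leaving the deepest fine scale wells takes about $W$ steps, while the rest of the space equilibrates exponentially faster. Write $\mu=\mu_\eps$, and let $\omega$ be the one dimensional factor of $\pi/p_1$. It is bounded above and below, has bounded derivatives, and satisfies $\int\omega(x,\theta)\,d\theta=1$. With $\omega_*=\sup\omega$ we have $W=\omega_*^n$. Define
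\[
w(x)=\prod_i\omega(x_i,x_i/\eps)\le W,\qquad r(x,y)=\frac{p_1(y)}{p_1(x)},\qquad K_x^\tau(dy)=\phi_\tau(y-x)w(y)\,dy,
\]
where $\phi_\tau$ is the density of $N(0,\tau^2I)$. Thus $\mu\propto p_1w$. For a small constant $\kappa>0$, the set that excludes the deepest wells is
\[
G=\{w\le W_0\},\qquad W_0=e^{-\kappa n}W .
\]

\begin{lem}\label{l:local}
There is $\kappa>0$ such that the following hold for all large $n$, $\eps\le n^{-4}$, $\tau\in\{\sigma,\sigma^2\}$, $x\in\R^n$ and unit vectors $e$:
\begin{enumerate}[\rm(a)]
\item $K^\tau_x(\R^n)\le2$ and $\int(e\cdot(y-x))^2K_x^\tau(dy)\le C\tau^2$;
\item $\int_G(r(x,y)\wedge1)\,K_x^\tau(dy)\ge c$;
\item $\int_G(r(x,y)\wedge n)\,K_x^\tau(dy)\ge1-Cn^{-1/2}$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{s:app}. The flux of RWM is $j=\mu(x)\phi_\sigma(y-x)\,[1\wedge r\,w(y)/w(x)]$, and therefore
\begin{equation}\label{e:flux}
j(x,y)\ge\mu(x)\phi_\sigma(y-x)w(y)\Big(\frac1{W_0}\wedge\frac{r(x,y)}{w(x)}\Big)\qquad\text{for }y\in G .
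\end{equation}

The next lemma adapts the conductance method of \cite{LoS}, as applied to RWM in \cite{ALPW}, to the perforated set $G$. We use two published facts.

First, $\Var_\mu(F)\le C\int|\nabla F|^2d\mu$ with $C$ independent of $n$ and $\eps$. Indeed, the potential of each factor of $\mu$ is a uniformly bounded perturbation of a fixed strongly convex function. The Poincar\'e inequality survives such perturbations and tensorizes \cite[Chapter 4]{BGL}.

Second, suppose that a reversible chain has invariant law $\lambda$, and that its stationary flow from $A$ to $A^c$ is at least $\Phi\,\lambda(A)\lambda(A^c)$ for all $A$. Then its spectral gap is at least $\Phi^2/8$ \cite{LaS}.

\begin{lem}\label{l:G}
If $g\in L^2(\mu)$ and $\int_Gg\,d\mu=0$, then $\int_Gg^2d\mu\le Cn^4W_0\,\cE(g)$.
\end{lem}
\begin{proof}
The measure $\mu(dx)(r\wedge1)K_x^\tau(dy)$ is symmetric in $x$ and $y$. By Lemma~\ref{l:local}(a), for any sets $D$ and $A$,
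\begin{equation}\label{e:transfer}
\int_D\mu(dx)\int_A(r\wedge1)\,dK_x^\tau\le2\mu(A).
\end{equation}
Taking $D=\R^n$ and $A=G$ shows that $\mu(G)\ge c$.

Consider the chain on $G$ that moves according to $S(x,dy)=\frac12 1_G(y)(r\wedge1)K_x^\sigma(dy)$ and otherwise holds. It is reversible for $\mu(\cdot\mid G)$. By \eqref{e:flux}, $\mu(x)S(x,y)\le W_0\,j(x,y)$ on $G\times G$. It is thus enough to show that this chain has gap at least $c\sigma^4$. By the second fact above, this follows if every partition $G=A_1\cup A_2$ satisfies
\begin{equation}\label{e:cond}
Q:=\int_{A_1}S(x,A_2)\,\mu(dx)\ge c\sigma^2\mu(A_1)\mu(A_2).
\end{equation}

\emph{Overlap of nearby transitions.} Differentiating $\phi_\sigma$ along the segment from $x$ to $x'$ and using Lemma~\ref{l:local}(a) gives $\|K_x^\sigma-K_{x'}^\sigma\|_{L^1}\le C|x-x'|/\sigma$. Label the two points so that $p_1(x)\ge p_1(x')$. Then $r(x',\cdot)\ge r(x,\cdot)$, and hence
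\[
\int S(x,y)\wedge S(x',y)\,dy\ge S(x,G)-\|K_x^\sigma-K_{x'}^\sigma\|_{L^1}.
\]
By Lemma~\ref{l:local}(b), there are constants $c_1,c_2>0$ such that this overlap is at least $2c_1$ whenever $|x-x'|\le3d$, where $d=c_2\sigma$.

Let $A_i'=\{x\in A_i:S(x,A_{3-i})<c_1\}$ and $A_3=G\setminus(A_1'\cup A_2')$. The overlap bound shows that $\dist(A_1',A_2')\ge3d$. By reversibility, $2Q\ge c_1\mu(A_3)$. If $\mu(A_i')\le\mu(A_i)/2$ for some $i$, then $\mu(A_3)\ge\mu(A_i)/2$ and \eqref{e:cond} follows. We may therefore assume that $\mu(A_i')>\mu(A_i)/2$ for both $i$.

\emph{Isoperimetry within $G$.} Let $D=\{x\in\R^n:d\le\dist(x,A_1')\le2d\}$. Apply the Poincar\'e inequality to $F=1\wedge(\dist(\cdot,A_1')/d-1)_+$. This function is $0$ on $A_1'$ and $1$ on $A_2'$, so
\[
\mu(A_1')\mu(A_2')\le\Var_\mu(F)\le C\sigma^{-2}\mu(D).
\]
The mass of $D$ might lie outside $G$. We move it into $G$ with the shorter step $\tau=\sigma^2$. Every point of $G$ at distance less than $d$ from $D$ belongs to $A_3$. By Lemma~\ref{l:local}(a),
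\[
K_x^\tau(|y-x|\ge d)\le Cn\tau^2/d^2\le C/n .
\]
Lemma~\ref{l:local}(b) then gives $\int_{A_3}(r\wedge1)\,dK_x^\tau\ge c$ for all $x\in D$. By \eqref{e:transfer}, $\mu(D)\le C\mu(A_3)$. Combining these inequalities proves \eqref{e:cond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rwm}]
Let $g\in L^2(\mu)$, and subtract a constant so that $\int_Gg\,d\mu=0$. Define
\[
H(x,y)=\mu(x)\phi_\sigma(y-x)w(y)\,(r(x,y)\wedge n)\,1_G(y).
\]
Lemma~\ref{l:local}(c) and the triangle inequality in $L^2(H)$ give
\begin{equation}\label{e:tri}
\Big((1-Cn^{-1/2})\int g^2d\mu\Big)^{1/2}\le\Big(\iint(g(x)-g(y))^2H\Big)^{1/2}+\Big(\iint g(y)^2H\Big)^{1/2}.
\end{equation}
Take $n$ so large that $2nW_0\le W$. By \eqref{e:flux}, we have $H\le Wj$ on $G^c\times G$ and $H\le nW_0j\le\frac12Wj$ on $G\times G$. Since $j$ is symmetric,
\[
\iint(g(x)-g(y))^2H\le W\Big(\iint_{G^c\times G}+\frac12\iint_{G\times G}\Big)(g(x)-g(y))^2j\le W\cE(g).
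\]
For the last term of \eqref{e:tri}, use $\mu(x)r(x,y)w(y)=\mu(y)w(x)$. This gives $\int H(x,y)\,dx\le1_G(y)\mu(y)K_y^\sigma(\R^n)$. By Lemmas~\ref{l:local}(a) and~\ref{l:G},
\[
\iint g(y)^2H\le2\int_Gg^2d\mu\le Cn^4e^{-\kappa n}W\cE(g).
\]
Thus $\Var_\mu(g)\le(1+Cn^{-1/2})W\cE(g)$, which is the lower bound.

For the upper bound, suppose that $\omega(x_*,\theta_*)=\omega_*$. Choose $t$ within $\eps$ of $x_*$ with $t/\eps=\theta_*$ modulo $1$. Lemma~\ref{l:hold} at the point $(t,\dots,t)$ bounds the gap by the $n$-th power of the one dimensional ratio
\[
\frac{\int\phi_\sigma(y-t)\,\pi(y,y/\eps)\,dy}{\pi(t,\theta_*)}=\frac{p_1(x_*)+O(\sigma^2+\eps/\sigma)}{\pi(x_*,\theta_*)+O(\eps)}=\frac{1+O(n^{-2})}{\omega_*}.
\]
The numerator was estimated with \eqref{e:ibp} below.
\end{proof}

\section{Discussion}\label{s:disc}

For purely periodic roughness all the $U_s$ agree up to constants, and the independence sampler of \cite{PS} cannot be improved within the coarse class. This is exact for the limiting gap and, under (B), holds up to a constant for the MSD. Its advantage over RWM, however, depends on the criterion. Under (B) it is of order $n$ in the MSD, and it tends to one in the gap. The experiments of \cite{PS} use a cosine of amplitude $5/8$ once the inverse temperature is included. There the best possible limiting gap is $e^{-n(5/8-\Lambda(5/8))}\approx1.70^{-n}$.

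When the roughness varies in space, the method of smoothing matters. Let $\eps\to0$ and then let the smoothing radius vanish. The local entropy suggested in \cite[Section 3.3]{PS} converges pointwise to $U_1$. The same formula at twice the temperature converges to $U_{1/2}$, and the Moreau--Yosida envelope converges to $U_\infty$. One need not choose between the last two. The flux is concave in the proposal, so an equal mixture of their independence proposals keeps at least half of the gap of one and half of the MSD of the other.

The restriction to coarse proposal densities cannot be dropped. Under (B), update one randomly chosen coordinate with the independence sampler for $u_\infty$. This proposal has no density on $\R^n$, and by tensorization its limiting gap is of order $1/n$. Our bounds also do not cover methods that test several proposals in one step. We do not know whether Theorem~\ref{t:rwm} extends to nonseparable landscapes, or to values of $\eps$ substantially larger than $n^{-4}$.

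\appendix
\section{Details of the one step estimates}\label{s:app}

We prove Lemma~\ref{l:local}. Let $F$ be smooth on $\R\times\T$, with $F$ and $\partial_yF$ bounded, and put $\bar F=\int F\,d\theta$. Write $F-\bar F=\partial_\theta\Psi$, where $\Psi$ is periodic in $\theta$ and both $\Psi$ and $\partial_y\Psi$ are bounded. Then
\[
(F-\bar F)(y,y/\eps)=\eps\frac{d}{dy}\big[\Psi(y,y/\eps)\big]-\eps(\partial_y\Psi)(y,y/\eps).
\]
Integration by parts gives, for any Schwartz function $\psi$,
\begin{equation}\label{e:ibp}
\Big|\int\psi(y)\big[F(y,y/\eps)-\bar F(y)\big]dy\Big|\le C_F\,\eps\,(\|\psi\|_{L^1}+\|\psi'\|_{L^1}).
\end{equation}

\emph{Moments.} We have $\eps/\tau\le n^{-2}$. By \eqref{e:ibp} with $F=\omega$, each factor of the product measure $K_x^\tau$ has mass $1+O(n^{-2})$. Hence $K_x^\tau(\R^n)=1+O(1/n)$.

Let $\P$ be $K^\tau_x$ normalized to a probability, and write $y=x+\tau\eta$. Under $\P$ the $\eta_i$ are independent, with densities between $c\phi$ and $C\phi$. They therefore have variances at least $c$ and uniformly bounded moments of each order. A second use of \eqref{e:ibp} gives $\E\eta_i=O(n^{-2})$. This proves (a).

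\emph{The mass of $G^c$.} The function $\omega(t,\cdot)$ is bounded below, is uniformly Lipschitz, and has oscillation at least $c$. Consequently,
\[
\int\omega^2d\theta=\omega_*-\int\omega(\omega_*-\omega)\,d\theta\le\omega_*-c
\]
uniformly in $t$. Markov's inequality and \eqref{e:ibp} with $F=\omega^2$ give
\begin{equation}\label{e:Gc}
K_x^\tau(G^c)\le\frac1{W_0}\int w\,dK_x^\tau\le e^{\kappa n}\Big(\frac{\omega_*-c+O(n^{-2})}{\omega_*}\Big)^n\le e^{-\kappa n},
\end{equation}
provided $\kappa$ is small enough.

\emph{Expansion of $\log r$.} Let $N$ be the degree of $v_0$. Since $u_1-v_0$ has bounded derivatives,
\[
|u_1''(t+z)|\le C(1+|u_1'(t)|)(1+|z|)^{N-2}.
\]
Put $\gamma=\tau|\nabla U_1(x)|$, and decompose
\[
\log r(x,y)=L+\Delta,\qquad L=-\tau\nabla U_1(x)\cdot(\eta-\E\eta).
\]
Taylor's theorem in each coordinate, together with $\tau\le1/n$, gives
\begin{equation}\label{e:Delta}
\E|\Delta|\le\gamma|\E\eta|+C\tau^2\big(n+\sqrt n\,|\nabla U_1(x)|\big)\le C(1+\gamma)n^{-1/2}.
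\end{equation}

The variable $L$ is a centered sum of independent terms, with $\E L^2\asymp\gamma^2$ and $\E L^4\lesssim\gamma^4$. H\"older's inequality gives $\E L_+=\frac12\E|L|\gtrsim\gamma$. By the Paley--Zygmund inequality, $\P(L\ge2c_0\gamma)\ge2c_0$ for some constant $c_0>0$. By \eqref{e:Delta}, $\P(|\Delta|>1+c_0\gamma)\le c_0$ for large $n$. Hence
\begin{equation}\label{e:pz}
\P(\log r\ge c_0\gamma-1)\ge c_0 .
\end{equation}
Together with \eqref{e:Gc}, this proves (b).

For (c), fix $\Gamma$ with $c_0e^{c_0\Gamma-1}\ge1$. If $\gamma\ge\Gamma$ and $n\ge1/c_0$, then \eqref{e:pz} gives $\E(r\wedge n)\ge1$. If $\gamma<\Gamma$, we use
\[
r\wedge n\ge1+(L+\Delta)\wedge(n-1)\ge1+L-\frac{L^2}{n-1}-|\Delta|,
\]
which gives $\E(r\wedge n)\ge1-Cn^{-1/2}$. Returning from $\P$ to $K_x^\tau$ multiplies these bounds by $1+O(1/n)$. By \eqref{e:Gc}, removing $G^c$ subtracts at most $ne^{-\kappa n}$. This proves (c). \qed

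\end{document}
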